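# How many operators does it take to learn from binary measurements alone?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-dimensional set of signals in $\mathbb R^n$ can be approximately identified from unpaired one-bit measurements taken with $G$ operators of $m$ rows each. As $G$ grows, the error bound of Tachella and Jacques levels off near $k/m$, while their lower bound decays like $1/G$. For fixed $n$ and $k$ and small $\delta\le 1/m$, we determine up to powers of $\log(1/\delta)$ how many non-adaptive operators are needed to reach a worst-case error $\delta$. We do so both for the best operators and for Gaussian ones. For example, if $2k$ is an integer and $2k<m<n$, the best possible error is $G^{-1/(4k)+o(1)}$, whereas no estimator based on Gaussian operators improves on $G^{-1/(2\sqrt{nk})}$ for large $G$. We also disprove the conjecture of Tachella and Jacques on their centroid reconstruction function.

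## 1 Introduction

Many sensors keep only the sign of each measurement, and the signals they observe are rarely available for training. The signal model must then be learned from the bits themselves. Tachella and Jacques (2023) formalized this problem. An unknown set $\mathcal X\subset\mathbb S^{n-1}$ is observed through operators $A_1,\dots,A_G\in\mathbb R^{m\times n}$, and the learner receives the sets of binary codes
$$
\mathcal Y_g=\{\operatorname{sign}(A_gx):x\in\mathcal X\},\qquad g=1,\dots,G. \tag{1}
$$
The learner is not told which codes in different sets come from the same signal.

For sets of box-counting dimension below $k$, they showed that Gaussian operators identify $\mathcal X$ up to an error of order $(k+n/G)/m$, times a logarithm. They also proved a lower bound of order $n/(mG)$ for arbitrary operators. The two bounds separate once $G\gg n/k$. The first leaves open that further operators are useless, and the second that each doubling of $G$ halves the error. This regime is relevant when the number of bits per signal is limited but the operator is easy to change.

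Here we find the rate as $G\to\infty$, in the worst case over the same class of sets. In the first three results, $n$ and $k$ are fixed and the operators are chosen before any data are seen. Our contributions are the following:

- We prove a lower bound on the number of operators needed to reach a small error $\delta\le1/m$. It holds for every design and every estimator. We also construct operators that attain it up to logarithmic factors.
- If $2k$ is an integer and $2k<m<n$, the required number is $\delta^{-4k+o(1)}$. If $m\le k+1$, no number suffices.
- We obtain matching bounds for Gaussian operators. For $m<n$, at least $\delta^{-2\sqrt{nk}}$ of them are needed. Their exponent thus grows with the ambient dimension, while the optimal exponent does not.
- We disprove Conjecture 9 of Tachella and Jacques (2023). With $G=n$, $m\approx n^{1/3}$ and $k\approx\log^2n$, their reconstruction function can have error at least $1/2$, although the conjectured bound tends to zero.

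Table 1 summarizes the identification rates.

| Operators | Measurements | Best worst-case error as $G\to\infty$ |
|---|---|---|
| Arbitrary | $m\le k+1$ | bounded away from $0$ |
| Optimal | $k+1<m<n$ | $G^{-1/\beta+o(1)}$, with $\beta=\min_j\frac{j^2}{j-k}\ge4k$ |
| Gaussian | $k+1<m<n$ | $G^{-1/\beta+o(1)}$, with $\beta=\min_j\big(j+1+\frac{nk}{j-k}\big)>2\sqrt{nk}$ |

*Table 1: Rates for fixed $n,k,m$. The minima are over integers $k<j<m$. Theorem 2 also allows $m$ to grow.*

### Related Work

**Learning from measurements alone.** With unquantized measurements, $m>k+n/G$ suffices for exact identification (Tachella et al., 2023). Tachella and Davies (2026) survey the area, and Sechaud et al. (2026) treat saturated measurements. For the model (1), we know of no published improvement on the bounds recalled above.

**Hyperplane tessellations.** Recovery in a known set is governed by the size of the cells that meet it (Jacques et al., 2013; Oymak and Recht, 2015). Counting cells is a classical source of lower bounds (Thao and Vetterli, 1996), and we apply it to sections of every dimension. Dirksen et al. (2022) and Dirksen and Strachan (2025) exploit the fact that a small high-dimensional ball realizes many sign patterns. This mechanism is also behind our counterexample to the conjecture. Chen et al. (2026) prove related lower bounds for signal recovery.

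**Projections and random fractals.** Hunt and Kaloshin (1999) bounded the Hölder exponent of the inverse of a random projection. Barański et al. (2026) found the sharp pointwise exponent $1-k/j$ for projections of rank $j$, and Lemma 9 is a single-scale version of their estimate. Our hard sets use fractal percolation and the second-moment method for its hitting probabilities (Lyons, 1992; Peres, 1996).

## 2 Model Identification Preliminaries

We set $\operatorname{sign}(0)=1$. A *cell* of $A$ is the set of points that have a given code $\operatorname{sign}(Ax)$. Let $\mathfrak N(S,\epsilon)$ be the least number of closed balls of radius $\epsilon$ that cover $S$. Fix a real number $0<k<n-1$ and $\epsilon_0\in(0,\frac12)$. Let $\mathcal C_k$ be the class of nonempty compact sets $\mathcal X\subset\mathbb S^{n-1}$ with
$$
\mathfrak N(\mathcal X,\epsilon)\le\epsilon^{-k}\quad\text{for all }\epsilon\le\epsilon_0. \tag{2}
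$$
The estimator of Tachella and Jacques is the *inferred set*
$$
\hat{\mathcal X}=\bigcap_{g=1}^G\hat{\mathcal X}_g,\qquad \hat{\mathcal X}_g=\{v\in\mathbb S^{n-1}:\operatorname{sign}(A_gv)\in\mathcal Y_g\}.
$$
It contains $\mathcal X$. Its Hausdorff distance to $\mathcal X$ is therefore at most $\delta$ whenever it lies in $\mathcal X_\delta=\{v\in\mathbb S^{n-1}:\operatorname{dist}(v,\mathcal X)<\delta\}$. By *Gaussian operators* we mean independent matrices with i.i.d. standard normal entries.

**Theorem 1** (Tachella and Jacques, 2023, Theorems 1 and 7). *There is an absolute constant $C_0$ such that the following holds for Gaussian operators, $\mathcal X\in\mathcal C_k$ of box-counting dimension below $k$, $\delta\le\epsilon_0$ and $0<\xi<1$.*

*(a) If $m\ge C_0\delta^{-1}\big(k\log\frac n\delta+\log\frac1\xi\big)$, then with probability at least $1-\xi$, any two points of $\mathcal X$ with the same code under $A_1$ are within distance $\delta$.*

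*(b) If $m\ge C_0\delta^{-1}\big((k+\frac nG)\log\frac n\delta+\frac1G\log\frac1\xi\big)$, then $\hat{\mathcal X}\subseteq\mathcal X_\delta$ with probability at least $1-\xi$.*

Part (b) requires $m>1/\delta$. We study the complementary range through the following quantities.

**Definition 2.1.** $G_{\rm opt}(m,\delta)$ is the least $G$ for which there exist a joint law of $(A_1,\dots,A_G)$ and an estimator based on $(A_g,\mathcal Y_g)_{g\le G}$ with the following property: for every $\mathcal X\in\mathcal C_k$, the estimate is within Hausdorff distance $\delta$ of $\mathcal X$ with probability at least $2/3$. We define $G_{\rm Gauss}(m,\delta)$ in the same way, with the operators required to be Gaussian.

Throughout, $\ell=\log(1/\delta)$ and $d=n-1$. Unless stated otherwise, the positive constants $c,C$, and the threshold below which $\delta$ is called *small*, depend only on $n,k,\epsilon_0$. We use the chart
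$$
\phi(u)=(1,u)/\|(1,u)\|,\qquad u\in\mathbb R^d.
$$
It is 1-Lipschitz, and bi-Lipschitz on bounded sets. In this chart, cells are convex sets cut out by at most $m$ affine hyperplanes.

## 3 Model Identification with Many Operators

Let $\mathcal J$ be the set of integers $j$ with $k<j<\min(m,n)$. It is nonempty exactly when $m>k+1$. Put
$$
\theta_j=\delta^{k/(j-k)}\quad(j<n-1),\qquad\theta_{n-1}=1,
$$
and define
$$
\Gamma_{\rm opt}=\min_{j\in\mathcal J}\,(m\delta)^{-j}\theta_j^{-j},\qquad
\Gamma_{\rm Gauss}=\min_{j\in\mathcal J}\,(m\delta)^{-(j+1)}\theta_j^{-n}. \tag{3}
$$

**Theorem 2.** *For small $\delta$ and $k+1<m\le1/\delta$,*
$$
\ell^{-C}\,\Gamma_{\rm opt}\le G_{\rm opt}(m,\delta)\le\ell^{C}\,\Gamma_{\rm opt},\qquad
\ell^{-C}\,\Gamma_{\rm Gauss}\le G_{\rm Gauss}(m,\delta)\le\ell^{C}\,\Gamma_{\rm Gauss}.
$$
*Both upper bounds are attained by the inferred set $\hat{\mathcal X}$.*

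The formulas have a geometric reading. A point $v$ at distance $\delta$ from $\mathcal X$ is ruled out when one of its cells misses $\mathcal X$. With $j+1$ hyperplanes one can form a tube whose cross-section is a $j$-dimensional simplex. A randomly oriented tube through $v$ is likely to miss $\mathcal X$ if its width is well below $w=\delta\theta_j$. One operator can hold about $m^j$ parallel tubes, which cover a fraction of order $(mw)^j$ of the sphere. This gives $\Gamma_{\rm opt}$. Gaussian rows form a tube only when they happen to be nearly dependent, which explains the power $n$ in $\Gamma_{\rm Gauss}$. The main task is to show that no other arrangement does better.

### 3.1 A Lower Bound on the Number of Operators

We start with the case in which more operators cannot drive the error to zero.

**Proposition 3.** *If $m\le k+1$, then $G_{\rm opt}(m,\delta)=\infty$ for small $\delta$.*

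*Proof.* Since $m\le d$, we may view $\mathbb R^m$ as a subspace of $\mathbb R^d$. Let $v=\phi(0)$ and $\mathcal X=\phi(\rho\,\mathbb S^{m-1})$. The set $\mathcal X\cup\{v\}$ is covered by one ball of radius $\epsilon$ if $\epsilon\ge\rho$, and by $C(\rho/\epsilon)^k$ balls otherwise. It thus satisfies (2) for a small constant $\rho$.

Any $m$ homogeneous non-strict linear inequalities in $\mathbb R^m$ have a nonzero solution. Hence, for every operator, the cell of $0$ contains a ray of $\mathbb R^m$ starting at $0$, and this ray meets $\rho\,\mathbb S^{m-1}$. The sets $\mathcal X$ and $\mathcal X\cup\{v\}$ therefore always give the same data, although their Hausdorff distance is a positive constant. ∎

For larger $m$, we surround $v$ by a random set with structure at many scales.

**Theorem 4.** *Let $\delta$ be small and $k+1<m\le1/\delta$. Suppose that either $G\le\ell^{-C}\Gamma_{\rm opt}$ and the operators are arbitrary, or $G\le\ell^{-C}\Gamma_{\rm Gauss}$ and they are Gaussian. There are a random finite set $\mathcal X$ and a random point $v$, jointly independent of the operators, such that with probability at least $0.9$:*

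1. *both $\mathcal X$ and $\mathcal X\cup\{v\}$ belong to $\mathcal C_k$;*
2. *$\operatorname{dist}(v,\mathcal X)>2\delta$;*
3. *the two sets give the same data (1).*

The proof is in Appendix B. The hard sets are finite, so they also meet the requirement that the box-counting dimension be strictly below $k$.

On the event of Theorem 4, any estimator fails on one of the two sets. An estimator as in Definition 2.1 would force this event to have probability at most $\frac13+\frac13$. This proves the lower bounds in Theorem 2.

### 3.2 Operators that Attain the Bound

Fix an integer $j$ with $k<j<m$ and a width $w>0$. Let
$$
q=\Big\lfloor\frac{m+j-1}{2j}\Big\rfloor\ge\frac m{4j}.
$$
Independently draw standard Gaussian vectors $b_0,\dots,b_j\in\mathbb R^n$ and a uniform shift $\sigma\in[0,1/q)^j$. For each $\tau\in\sigma+\frac1q\{0,\dots,q-1\}^j$, include the rows
$$
a_i=b_i-\tau_ib_0\quad(1\le i\le j),\qquad a_0=wb_0-\sum_{i=1}^ja_i. \tag{4}
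$$
The row $a_0$ depends on $\tau$ only through $\sum_i\tau_i$. There are thus at most $jq+j(q-1)+1\le m$ distinct rows, and we repeat some of them to reach $m$. We call the result a *tube operator*.

**Theorem 5.** *Let $j$ be an integer with $k<j<m\le1/\delta$, and let $\delta$ be small. There is a width $w$ such that, for every $\mathcal X\in\mathcal C_k$, independent tube operators give $\hat{\mathcal X}\subseteq\mathcal X_\delta$ with probability at least $1-\xi$ provided*
$$
G\ge\ell^C\,m^{-j}\,\delta^{-j^2/(j-k)}\Big(n\log\frac n\delta+\log\frac1\xi\Big).
$$
*If $j=n-1$, the factor $\delta^{-j^2/(j-k)}$ can be replaced by $\delta^{-j}$. Here $C$ and the threshold for $\delta$ depend only on $j,k,\epsilon_0$.*

**Theorem 6.** *Let $\delta$ be small and $k+1<m\le1/\delta$. For every $\mathcal X\in\mathcal C_k$, Gaussian operators give $\hat{\mathcal X}\subseteq\mathcal X_\delta$ with probability at least $1-\xi$ provided $G\ge\ell^C\,\Gamma_{\rm Gauss}\log(e/\xi)$.*

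Both proofs are in Appendix C. Since $\delta\theta_j=\delta^{j/(j-k)}$ for $j<n-1$, they complete the proof of Theorem 2.

### 3.3 Trading Measurements for Operators

**Corollary 7.** *Let $\delta\to0$ with $n,k$ fixed.*

*(a) For fixed $k+1<m<n$, the numbers $G_{\rm opt}$ and $G_{\rm Gauss}$ equal $\delta^{-\beta+o(1)}$, with the respective exponents of Table 1. If $2k$ is an integer and $m>2k$, the optimal exponent is $4k$.*

*(b) Let $m=\lfloor\delta^{-a}\rfloor$ with $0<a<1$, and let $n$ be large enough in terms of $k$ and $a$. Then $G_{\rm opt}=\delta^{-b+o(1)}$, where*
$$
k\big(1+\sqrt{1-a}\big)^2\le b\le k\big(1+\sqrt{1-a}\big)^2+1.
$$

*Proof.* Write $t=j-k$, and take $a=0$ in case (a). For $j<n-1$, the $j$-th term of $\Gamma_{\rm opt}$ has exponent
$$
k(2-a)+(1-a)t+k^2/t.
$$
Its minimum over real $t>0$ is $k(1+\sqrt{1-a})^2$, attained at $t=k/\sqrt{1-a}$. Rounding $j$ up costs at most $1$. The term $j=n-1$ is absent in (a). In (b) it has exponent $(n-1)(1-a)$, which is not minimal for large $n$. The Gaussian exponent in (a) is $k+1+t+nk/t\ge k+1+2\sqrt{nk}$. ∎

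By Theorem 1, about $n/k$ operators suffice when $m$ is of order $(k/\delta)\log(n/\delta)$. Part (b) shows that in high dimension, saving any fixed power of $1/\delta$ in $m$ raises this number above $\delta^{-k}$.

### 3.4 A Counterexample for Centroid Reconstruction

Tachella and Jacques reconstruct a signal from its code $y$ by
$$
\hat f(y)=\operatorname{centroid}(S_y\cap\hat{\mathcal X}),
$$
where $S_y\subset\mathbb S^{n-1}$ is the cell of $y$. Their Conjecture 9 asserts that, for Gaussian operators, the maximal error of $\hat f$ is $O\big(\frac{k+n/G}m\log\frac{nm}{k+n/G}\big)$ with high probability. The centroid can be read as the center of the smallest enclosing ball or as the center of mass for surface measure. The next result covers both readings, with or without normalizing the output.

**Theorem 8.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge C$ be an integer, and suppose that*
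$$
Ck\log n\le m\le c\,(nk^2)^{1/3},\qquad C\,\frac nk\log n\le G\le e^{ck}.
$$
*There are a set $\mathcal X$ of box-counting dimension $k-1$, satisfying (2) for every $\epsilon_0<\frac12$, and a point $x\in\mathcal X$ such that, for Gaussian operators,*
$$
\mathbb P\Big[\|\hat f(\operatorname{sign}(A_1x))-x\|\ge\tfrac12\Big]\ge0.9.
$$

The proof is in Appendix D. For large $n$, the hypotheses hold with $k=\lceil\log^2n\rceil$, $m=\lfloor n^{1/3}\rfloor$ and $G=n$. The conjectured error is then $O(n^{-1/3}\log^3n)$, so the conjecture is false. Although $\hat{\mathcal X}$ is close to $\mathcal X$, it is thick in all directions, and the cell of $x$ meets it far from $x$.

## 4 Conclusions and Future Work

Additional operators drive the worst-case identification error to zero exactly when $m>k+1$. Theorem 2 gives the rate and shows that correlated rows can be polynomially more efficient than independent Gaussian rows. Theorem 8 shows that an accurate inferred set need not give an accurate centroid reconstruction. It makes no claim about other decoders.

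Our rates concern noiseless data and the worst set in $\mathcal C_k$, so more regular models may be easier. We have not optimized the constants or the powers of $\ell$ in Theorem 2, which depend on $n$ and $k$. Natural next questions are the rates for adaptive operators and for operators that must work for all sets in $\mathcal C_k$ at once.

## A Technical Lemmas

We use three standard results. Below, $\gamma$ is a standard Gaussian vector and $\mathbb B$ is the closed unit ball of $\mathbb R^d$.

**John's theorem** (see Ball, 1997). A convex body in $\mathbb R^d$ lies between its inscribed ellipsoid of maximal volume and the dilation of that ellipsoid by $d$ about its center.

**Dudley's bound** (van der Vaart and Wellner, 1996, Corollary 2.2.8). For a bounded set $T$ and an absolute constant $C$,
$$
\mathbb E\sup_{z,z'\in T,\ \|z-z'\|\le\epsilon}|\gamma^\top(z-z')|\le C\int_0^\epsilon\sqrt{\log\mathfrak N(T,r)}\,dr.
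$$

**Gordon's escape theorem** (Gordon, 1988, combined with Gaussian concentration). Let $L\subset\mathbb S^{m-1}$ be closed, with Gaussian width $W=\mathbb E\sup_{\lambda\in L}\gamma^\top\lambda\le\sqrt{p-1}$. The kernel of a $p\times m$ Gaussian matrix meets $L$ with probability at most $\exp(-(\sqrt{p-1}-W)^2/2)$.

Now let $\mathcal X\in\mathcal C_k$, and let $v$ be a unit vector outside $\mathcal X_\delta$. Write each $x\in\mathcal X$ as $x=\alpha v+z$ with $z\perp v$. Let $T$ consist of these vectors $z$ together with $0$. Then $\mathfrak N(T,\epsilon)\le C\epsilon^{-k}$ for $\epsilon\le1$. If $\alpha\ge0$, we have $\delta^2\le2(1-\alpha)\le2\|z\|^2$. Hence
$$
\|z\|<\delta/2\quad\Longrightarrow\quad\alpha\le-\tfrac12. \tag{5}
$$

**Lemma 9.** *Let $j>k$, let $U:v^\perp\to\mathbb R^j$ be standard Gaussian, and put $\theta=(\delta^k/\ell^{k+1})^{1/(j-k)}$. If $\delta$ is small in terms of $j,k,\epsilon_0$, then with probability at least $0.9$,*
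$$
\|Uz\|\ge\theta\|z\|\quad\text{for all }z\in T\text{ with }\|z\|\ge\delta/2. \tag{6}
$$
*If $j=n-1$, the same holds with a constant $\theta=c(j)\in(0,1)$.*

*Proof.* The last claim holds because a square Gaussian matrix is almost surely invertible.

For the first, let $T'=\{z/\|z\|:z\in T,\ \|z\|\ge\delta/2\}$. Normalization is $(2/\delta)$-Lipschitz on this range, so $T'$ has $\epsilon$-nets of size $C(\epsilon\delta)^{-k}$ for all $\epsilon\le1$. Take $\epsilon=\theta/\ell$. The probability that $\|Up\|\le2\theta$ for some net point $p$ is at most
$$
C(\epsilon\delta)^{-k}\theta^j=C/\ell.
$$
By Dudley's bound, the supremum of $\|U(p-p')\|$ over pairs in $T'$ at distance at most $\epsilon$ has mean at most $C\epsilon\sqrt\ell$. It therefore exceeds $\theta$ with probability at most $C/\sqrt\ell$. Outside these two events, (6) holds. ∎

We say that an operator *excludes $v$ with margin $\varepsilon$* if there are vectors $a_0,\dots,a_j$, each a row or the negative of a row, such that:

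- $a_i^\top v>\varepsilon\|a_i\|$ for all $i$;
- no $x\in\mathcal X$ satisfies $a_i^\top x\ge0$ for all $i$.

**Lemma 10.** *Suppose that the operators are independent, and that each excludes any given $v\notin\mathcal X_\delta$ with margin $\varepsilon\le1$ with probability at least $p$. If $G\ge p^{-1}(n\log\frac3\varepsilon+\log\frac1\xi)$, then $\hat{\mathcal X}\subseteq\mathcal X_\delta$ with probability at least $1-\xi$.*

*Proof.* If $v$ is excluded, no point within $\varepsilon$ of $v$ belongs to $\hat{\mathcal X}$. The set $\mathbb S^{n-1}\setminus\mathcal X_\delta$ contains an $\varepsilon$-net of itself with at most $(3/\varepsilon)^n$ points. Each of them escapes exclusion by all operators with probability at most $e^{-pG}$. ∎

## B Lower Bound Proof

We prove Theorem 4. We first define *thin* cells and show that they are rare. We then build a random set that, with high probability, meets any given cell that is not thin.

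Let $\Gamma$ denote the relevant quantity in (3), so that $G\le\Gamma\le\delta^{-C}$. Set
$$
D=4d^{3/2},\qquad\eta=\frac{2^{-d-1}}{\sqrt d\,D},\qquad\Lambda=\ell^{\,4/(\lfloor k\rfloor+1-k)}.
$$
Draw $u$ uniformly from $[0,1]^d$ and put $v=\phi(u)$. Choose $\rho=C\delta\le1$ so that, for every such $u$,
$$
\|\phi(u+\rho z)-v\|>2\delta\quad\text{whenever }z\in[-1,1]^d,\ \|z\|\ge\eta/4. \tag{7}
$$

### B.1 Thin Cells

For an operator $A$, consider the rescaled cell
$$
\mathcal K=\{z\in\mathbb R^d:\operatorname{sign}(A\phi(u+\rho z))=\operatorname{sign}(Av)\},\qquad K=\mathcal K\cap\mathbb B.
$$
Almost surely, $0$ is an interior point of $K$. Let $e_1,\dots,e_d$ be the axes of the John ellipsoid of the closure of $K$. Let $s_1\le\dots\le s_d\le1$ be its semi-axis lengths divided by $2\sqrt d$. Then $K$ contains a closed box with axes $e_i$ and half-sides $s_i$. Since $0\in K$, John's theorem also gives
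$$
|e_i^\top z|\le Ds_i\quad\text{for all }z\in K. \tag{8}
$$
The *order* of $K$ is the number $j$ of indices with $s_i\le\eta$. We call $K$ *thin* if
$$
j>k\quad\text{and}\quad s_1\cdots s_j\le(\Lambda\theta_j)^j.
$$
In particular, every cell of order $d$ is thin.

**Lemma 11.** *If $K$ has order $j\ge1$, there is a $j$-dimensional coordinate subspace $F$ with $\operatorname{vol}_j(\mathcal K\cap F)\le Cs_1\cdots s_j$. Moreover, at least $j+1$ of the rescaled hyperplanes meet $\mathbb B$.*

*Proof.* Let $E$ be the matrix with rows $e_1,\dots,e_j$. By the Cauchy–Binet formula, some $j\times j$ submatrix of $E$ has determinant at least $2^{-d}$ in absolute value. Its singular values are at most $1$, so each is at least $2^{-d}$. Let $F$ be the corresponding coordinate subspace.

By (8), every $z\in K\cap F$ satisfies $\|z\|\le2^d\sqrt d\,D\eta=1/2$. As $\mathcal K$ is convex and contains $0$, it follows that $\mathcal K\cap F=K\cap F$. By (8) again, this section has volume at most $2^d\prod_{i\le j}2Ds_i$.

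Suppose that at most $j$ hyperplanes meet $\mathbb B$. Then some unit vector of $F$ has nonnegative inner product with all their inner normals. This vector lies in $K\cap F$, which contradicts the bound $\|z\|\le1/2$. ∎

The order of a thin cell therefore belongs to $\mathcal J$.

**Lemma 12.** *For any fixed $A$, the cell $K$ is thin with probability at most $\ell^C/\Gamma_{\rm opt}$. For Gaussian $A$, it is thin with probability at most $\ell^C/\Gamma_{\rm Gauss}$.*

*Proof. Fixed operator.* Fix $j\in\mathcal J$ and a $j$-dimensional coordinate subspace $F$, and condition on the coordinates of $u$ outside $F$. The hyperplanes divide $u+F$ into at most $\sum_{i\le j}\binom mi\le(m+1)^j$ cells of positive $j$-volume. So $u$ lies in one of volume at most $V$ with probability at most $(m+1)^jV$.

By Lemma 11, thinness of order $j$ implies this event for some $F$, with $V=C(\rho\Lambda\theta_j)^j$. Summing over $F$ and $j$ proves the first claim.

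*Gaussian operator.* Condition on $u$. Write a row as $(a^0,a')\in\mathbb R\times\mathbb R^d$, and put
$$
t=(a^0+a'^\top u)/\rho,\qquad(\tau,\omega)=\operatorname{sign}(t)\,(t,a').
$$
These pairs are independent across rows and have density at most $\rho$. Up to its boundary, $\mathcal K$ is defined by the inequalities $\tau_i+\omega_i^\top z>0$.

The event that some $\|\omega_i\|$ exceeds $\ell$ has probability at most $Cme^{-\ell^2/4}\le1/\Gamma_{\rm Gauss}$, and we discard it. Call a row *near* if $(\tau,\omega)\in\Omega=[0,\ell]\times\ell\mathbb B$. Only near rows can have a hyperplane that meets $\mathbb B$.

Suppose that $K$ is thin of order $j$. There are at least $j+1$ near rows, and $s_1\le\vartheta:=\min(\eta,\Lambda\theta_j)$. By (8), $K$ contains no ball of radius greater than $D\vartheta$. Since $D\vartheta\le1/4$, this gives
$$
\max_{\|z\|\le1/2}\ \min_{i\text{ near}}\ (\tau_i+\omega_i^\top z)\le D\vartheta\ell.
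$$
By the minimax theorem, there are probability weights $\lambda_i$ on the near rows with
$$
\sum_i\lambda_i\tau_i+\frac12\Big\|\sum_i\lambda_i\omega_i\Big\|\le D\vartheta\ell.
$$
By Carathéodory's theorem, at most $d+2$ weights need be nonzero. Adding near rows of weight zero if necessary, we obtain $N$ near rows with $j+1\le N\le d+2$.

Label these rows so that $\lambda_1$ is largest. For $i\ge2$, round $\lambda_i/\lambda_1$ down to $p_i\vartheta$, with an integer $0\le p_i\le1/\vartheta$. Then
$$
\tau_1\le C\ell\vartheta,\qquad
\Big\|\omega_1+\sum_{i\ge2}p_i\vartheta\,\omega_i\Big\|\le C\ell\vartheta,\qquad
\tau_i\le\frac{C\ell}{1+p_i}\quad(i\ge2).
$$
For fixed $(p_i)$, these conditions define a subset of $\Omega^N$ of volume at most $\ell^C\vartheta^{d+1}\prod_{i\ge2}(1+p_i)^{-1}$. Since $\log(1/\vartheta)\le C\ell$, the sum of these volumes over $(p_i)$ is at most $\ell^C\vartheta^n$.

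There are at most $m^N$ ordered choices of rows. Using $m\delta\le1$, thinness of order $j$ thus has probability at most
$$
\sum_{N=j+1}^{d+2}(m\rho)^N\ell^C\vartheta^n\le\ell^{C'}(m\delta)^{j+1}\theta_j^n.
$$
Summing over $j\in\mathcal J$ finishes the proof. ∎

Let $K_1,\dots,K_G$ be the sets $K$ associated with the $G$ operators. By Lemma 12 and the bound on $G$, none is thin with probability at least $0.99$.

The point $u$ lies within $\epsilon$ of a given hyperplane with probability at most $2\sqrt d\,\epsilon$. So, with probability at least $0.99$, every $K_g$ contains a ball of radius $c/(mG)$. By (8), there is a constant $C_1$ such that, with probability at least $0.98$,
$$
\text{no }K_g\text{ is thin, and each has }s_1\ge\delta^{C_1}. \tag{9}
$$

A cell that is not thin has $s_d>\eta$ and satisfies
$$
\prod_{i=1}^d\max(s_i,r)\ge\eta^d\,\ell^4\delta^k\,r^k\quad\text{for all }0<r\le1. \tag{10}
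$$
To see this, let $j$ be its order. The factors with $i>j$ contribute at least $\eta^d$. If $j\le k$, the others contribute at least $r^j\ge r^k$, and $\ell^4\delta^k\le1$. If $j>k$, then $j<d$, and the inequality $\max(s_i,r)\ge s_i^{1-k/j}r^{k/j}$ gives
$$
\prod_{i\le j}\max(s_i,r)\ge r^k(\Lambda\theta_j)^{j-k}\ge r^k\ell^4\delta^k.
$$

### B.2 The Hard Set

Let $H$ be the least integer with $\sqrt d\,2^{-H}\le\delta^{C_1}/8$, so that $H\le C\ell$. Start from $[-1,1]^d$. At each of $H$ steps, divide every surviving cube into $2^d$ equal cubes and keep each independently with probability $p=2^{k-d}$.

Run $M=\lceil\delta^{-k}\ell^{-3/2}\rceil$ independent copies of this process, independently of $u$ and of the operators. Let $Z$ be the set of centers of surviving level-$H$ cubes that have norm at least $\eta/4$, and define
$$
\mathcal X=\phi(u+\rho Z).
$$
Property 2 of Theorem 4 follows from (7).

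**Covering numbers.** The expected number of surviving level-$h$ cubes in all copies is $M2^{kh}$. With probability at least $0.99$, for every $h\le H$ this number is at most
$$
100(H+1)M2^{kh}\le C\ell^{-1/2}\delta^{-k}2^{kh}.
$$
If $\epsilon\ge\sqrt d\,\rho$, one ball covers $\mathcal X\cup\{v\}$. Otherwise, take the least $h$ with $\sqrt d\,\rho\,2^{-h}\le\epsilon$. Use one ball for each surviving level-$h$ cube, or for each point of $Z$ if $h>H$. Since $2^h\le C\delta/\epsilon$, we get
$$
\mathfrak N(\mathcal X\cup\{v\},\epsilon)\le1+C\ell^{-1/2}\epsilon^{-k}\le\epsilon^{-k}
$$
for small $\delta$. Both sets thus satisfy (2).

**Meeting every cell.** Condition on $u$ and on operators satisfying (9), and fix $K=K_g$. Let $o$ be the center of its inscribed box, and orient $e_d$ so that $e_d^\top o\ge0$. Let $R$ be the box with center $o+s_de_d/2$, axes $e_i$ and half-sides $s_i/8$.

Every point within $s_1/8$ of $R$ belongs to $K$ and has norm at least $s_d/4>\eta/4$. By the choice of $H$, a surviving level-$H$ cube that meets $R$ therefore has its center in $Z\cap K$.

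Consider one copy of the process, and let $V$ be the volume of the part of $R$ that survives to level $H$. Then $\mathbb EV=p^H\operatorname{vol}R$. Two points whose last common cube has level $h\le H$ both survive with probability $p^{2H-h}$. Consequently,
$$
\frac{\mathbb EV^2}{(\mathbb EV)^2}\le\sum_{h=0}^Hp^{-h}\max_{Q\text{ of level }h}\frac{\operatorname{vol}(R\cap Q)}{\operatorname{vol}R}.
$$
Put $r=2^{-h}$. Then $p^{-h}=r^{k-d}$, and $Q$ has diameter $2\sqrt d\,r$. By (10), the $h$-th term is at most
$$
Cr^{k-d}\prod_i\min(1,r/s_i)=\frac{Cr^k}{\prod_i\max(s_i,r)}\le\frac C{\ell^4\delta^k}.
$$
The Cauchy–Schwarz inequality now gives $\mathbb P[V>0]\ge c\ell^3\delta^k$. Hence all $M$ copies miss $R$ with probability at most $\exp(-c\ell^{3/2})$.

Since $G\le e^{C\ell}$, the set $Z$ meets every $K_g$ with conditional probability at least $0.99$. In that case $\mathcal X$ is nonempty and $\operatorname{sign}(A_gv)\in\mathcal Y_g$ for all $g$, which is property 3. The failure probabilities sum to at most $0.04$. ∎

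## C Model Identification Proofs

Fix a unit vector $v\notin\mathcal X_\delta$, and keep the notation $x=\alpha v+z$ and $T$ of Appendix A. Let $\theta$ be as in Lemma 9, taking the constant value when $j=n-1$.

### Proof of Theorem 5

Constants here depend only on $j,k,\epsilon_0$. Set $w=c_1\theta\delta$, with $c_1\le1$ chosen below. Then $qw\le m\delta\le1$.

**Placing $v$ in a tube.** Let $t_i=b_i^\top v$. With probability at least $c$, we have $t_0\in[1,2]$ and $t_i/t_0\in[\frac12,1]$ for all $i\ge1$. Given this, with probability $(qw/(4j))^j$ over the shift, some grid point $\tau$ satisfies
$$
\frac w{4j}\le\frac{t_i}{t_0}-\tau_i\le\frac w{2j}\qquad(1\le i\le j).
$$
The corresponding rows (4) obey
$$
\frac w{4j}\le a_i^\top v\le2w\qquad(0\le i\le j). \tag{11}
$$
Condition on $(t_i)$ and on the shift. The restrictions of the $b_i$ to $v^\perp$ remain independent standard Gaussian vectors.

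**Missing $\mathcal X$.** On $v^\perp$, the matrix with rows $a_1,\dots,a_j$ can be written as $(I+\tau\tau^\top)^{1/2}U$, with $U$ standard Gaussian. Its image of any $z$ is therefore at least as long as $Uz$. By Lemma 9, Dudley's bound and Markov's inequality, with probability at least $1/2$ we have (6) together with
$$
\sup_{z\in T}|b_0^\top z|\le C,\qquad
\sup_{z\in T,\ \|z\|<\delta/2}|b_0^\top z|<\tfrac12,\qquad
\max_i\|a_i\|\le C\sqrt n.
$$

Suppose that some $x\in\mathcal X$ has $a_i^\top x\ge0$ for all $i$. Since $\sum_{i=0}^ja_i=wb_0$,
$$
0\le a_i^\top x\le w\,b_0^\top x\le Cw. \tag{12}
$$
If $\|z\|<\delta/2$, then (5) gives $b_0^\top x=\alpha t_0+b_0^\top z<0$, which contradicts (12). If $\|z\|\ge\delta/2$, then (11) and (12) give $\|Uz\|\le Cw$, whereas (6) gives $\|Uz\|\ge\theta\delta/2$. This is impossible for small $c_1$.

The operator thus excludes $v$ with margin $cw/\sqrt n$ with probability at least $c(m\delta\theta)^j$. Lemma 10 completes the proof. ∎

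### Proof of Theorem 6

Fix $j\in\mathcal J$. Put $\vartheta=c_1\theta$ and $w=\vartheta\delta$, with a small constant $c_1\le1/2$.

Since $mw\le1/2$, with probability at least $c(mw)^{j+1}$ exactly $j+1$ rows have an inner product with $v$ whose absolute value lies in $[w,2w]$. Condition on $Av$ with this property. After changing signs, write these rows as
$$
a_i=t_iv+u_i,\qquad t_i\in[w,2w],\qquad0\le i\le j.
$$
The $u_i$ are independent standard Gaussian vectors in $v^\perp$. Let $U$ have rows $u_1,\dots,u_j$. With probability at least $1/2$, it satisfies (6) and its singular values lie in $[c,C]$.

For such $U$, the set
$$
\Big\{-\sum_{i=1}^j\lambda_iu_i+\zeta:\ \lambda\in[1,2]^j,\ \zeta\in\ker U,\ \|\zeta\|\le\vartheta\Big\}\subset v^\perp
$$
lies in a ball of radius $C$ and has volume at least $c\vartheta^{d-j}$. It therefore contains $u_0$ with probability at least $c\vartheta^{d-j}$. On this event, with $\lambda_0=1$,
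$$
\sum_{i=0}^j\lambda_ia_i^\top x=\alpha\sum_{i=0}^j\lambda_it_i+\zeta^\top z. \tag{13}
$$

Suppose that some $x\in\mathcal X$ has $a_i^\top x\ge0$ for all $i$. If $\|z\|<\delta/2$, then by (5) the right side of (13) is at most $-w+w/2<0$, a contradiction. If $\|z\|\ge\delta/2$, then $w\le2\vartheta\|z\|$, so (13) gives $0\le a_i^\top x\le C\vartheta\|z\|$ for every $i$. Hence $\|Uz\|\le C\vartheta\|z\|$, which contradicts (6) for small $c_1$.

The operator thus excludes $v$ with margin $cw$ with probability at least
$$
c(mw)^{j+1}\vartheta^{d-j}=c(m\delta)^{j+1}\vartheta^n\ge\ell^{-C}(m\delta)^{j+1}\theta_j^n.
$$
Choose the best $j$ and apply Lemma 10. ∎

## D Centroid Reconstruction Proof

We prove Theorem 8. All constants in this appendix are absolute, and we apply Theorem 1 with $\epsilon_0=1/3$.

Let $E$ be a $k$-dimensional subspace, and take unit vectors $x'\in E$ and $x\perp E$. Define
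$$
\mathcal X=\{x\}\cup\{e\in E\cap\mathbb S^{n-1}:\|e-x'\|\le1/20\}.
$$
Its covering number is at most $2$ for $\epsilon\ge1/20$, and at most $1+(3/(20\epsilon))^k$ otherwise, so (2) holds.

Put $y=\operatorname{sign}(A_1x)$ and $r=c_1k/m\le1/100$, with $c_1$ chosen in Step 1. We show that nearly all of $S_y\cap\hat{\mathcal X}$ lies near $x'$.

Since $m\ge Ck\log n$ and $n/G\le k$, Theorem 1 gives two facts:

- **(i)** With probability at least $0.99$, $\hat{\mathcal X}\subset B(x,1/20)\cup B(x',1/10)$.
- **(ii)** For fixed $v\in\mathbb S^{n-1}$ and $g$, with probability at least $1-e^{-cm}$, every unit vector of $E$ with the same code as $v$ under $A_g$ is within $1/100$ of $v$.

For (ii), apply part (a) to $(E\cap\mathbb S^{n-1})\cup\{v\}$, with $3k$ in place of $k$.

**Step 1: points near $x'$ are rarely ruled out.** Fix a unit vector $v$ with $\|v-x'\|\le r$. It is a positive multiple of $e+r'e'$, where $e\in E$ and $e'\perp E$ are unit vectors and $0\le r'\le2r$.

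Put $t=A_ge$, $t'=A_ge'$ and $s=\operatorname{sign}(t+r't')$. Let $U$ be the restriction of $\operatorname{diag}(s)A_g$ to $E\cap e^\perp$. This is an $m\times(k-1)$ Gaussian matrix, independent of $(t,t')$. If no unit vector of $E$ has code $s$, then by Gordan's theorem of the alternative, $\ker U^\top$ meets
$$
L=\Big\{\lambda\in\mathbb S^{m-1}:\lambda\ge0,\ \sum_i\lambda_is_it_i=0\Big\}.
$$
For $\lambda\in L$, we have $\gamma^\top\lambda=\sum_i\lambda_i(\gamma_i-s_it_i/r)$. Also $s_it_i\ge|t_i|-4r|t_i'|$. If $L$ is nonempty, its squared Gaussian width is therefore at most
$$
Q=\mathbb E_\gamma\sum_i\big(Y_i-|t_i|/r\big)_+^2,\qquad Y_i=|\gamma_i|+4|t_i'|.
$$
A summand is nonzero only if $|t_i|\le rY_i$, which has conditional probability at most $rY_i$. By Jensen's inequality,
$$
\mathbb Ee^{Q/100}\le\big(1+r\,\mathbb E[Y_1e^{Y_1^2/100}]\big)^m\le e^{Cc_1k}.
$$
For small $c_1$, we get $Q\le k/4$ except with probability $e^{-ck}$. Gordon's theorem then shows that, except with probability $e^{-c'k}$, some unit vector of $E$ has code $s$. On the event (ii), this vector belongs to $\mathcal X$. Hence
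$$
\mathbb P[v\notin\hat{\mathcal X}_g]\le e^{-c_2k}. \tag{14}
$$

**Step 2: the cell of $x$ passes near $x'$.** Let $A'$ be the restriction of $A_1$ to $x'^\perp$. The hypotheses imply that $m$ is at most a small multiple of $n$. So, with probability at least $0.99$, the singular values of $A'$ lie in $[\sqrt n/2,2\sqrt n]$ and $\|A_1x'\|\le2\sqrt m$. There is then a vector $h_0\perp x'$ with
$$
A_1(x'+h_0)=0,\qquad\|h_0\|\le4\sqrt{m/n}\le r/2.
$$
The last inequality is where we use $m\le c(nk^2)^{1/3}$.

The density of $A'\gamma$ is at least $4^{-m}$ times that of $\mathcal N(0,\frac n4I_m)$. The cone $\{h\perp x':\operatorname{sign}(A'h)=y\}$ thus occupies at least a fraction $8^{-m}$ of every ball of $x'^\perp$ centered at $0$.

For $h$ in this cone with $\|h\|\le r/2$, the normalization of $x'+h_0+h$ belongs to $P:=S_y\cap B(x',r)$. The normalization has Jacobian at least $2^{-n}$ on this range. Writing $\kappa=\operatorname{vol}\mathbb B$, we obtain
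$$
\operatorname{area}(P)\ge2^{-n}8^{-m}\kappa\,(r/2)^d\ge\kappa\,(r/64)^d.
$$
The set $P$ depends only on $A_1$ and lies in $\hat{\mathcal X}_1$. Apply (14) for $g\ge2$, followed by Markov's inequality. With conditional probability at least $1-2Ge^{-c_2k}\ge0.99$,
$$
\operatorname{area}(P\cap\hat{\mathcal X})\ge\tfrac12\kappa\,(r/64)^d. \tag{15}
$$

**Step 3: little of $\hat{\mathcal X}$ lies near $x$.** Let $v$ be a unit vector with $r/200\le\|v-x\|\le1/20$. It shares the code of $x$ with probability at most $e^{-m\|v-x\|/\pi}$. Together with (ii), this gives
$$
\mathbb P[v\in\hat{\mathcal X}_g]\le e^{-mr/(200\pi)}+e^{-cm}\le e^{-c_3k}.
$$
A cap of radius $\epsilon\le1/20$ has area at most $2\kappa\epsilon^d$. By independence of the operators and the bound $kG\ge Cn\log n$,
$$
\mathbb E\operatorname{area}\big(\hat{\mathcal X}\cap B(x,1/20)\big)\le2\kappa\big((r/200)^d+e^{-c_3kG}\big)\le4\kappa\,(r/200)^d.
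$$
As $d$ is large, with probability at least $0.99$ this area is less than one hundredth of the right side of (15).

**Conclusion.** With probability at least $0.9$, the set $S_y\cap\hat{\mathcal X}$ lies in $B(x,1/20)\cup B(x',1/10)$, meets $B(x',r)$, and has at least $99\%$ of its area in $B(x',1/10)$.

Its center of mass is then within $0.12$ of $x'$. Its smallest enclosing ball has radius at most $\sqrt2/2+0.1$, so the center of that ball is within $0.82$ of $x'$. In both cases the centroid is at distance at least $\sqrt2-0.82>1/2$ from $x$. It also makes an angle of at least $\pi/2-\arcsin0.82>\pi/6$ with $x$, so its distance to $x$ still exceeds $1/2$ after normalization. ∎
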